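# MONOTONE ADDITIVE ENTROPIES OF PARTITIONS

Claude

*Autonomous unpublished manuscript*

We determine all **additive partition entropies that do not decrease under refinement**, on any probability space with the Darboux property. No continuity, measurability or boundedness is assumed, and the atoms may have arbitrary real probabilities. Each such entropy is, in exactly one way, a mixture of explicit entropies of Rényi type plus a local term made of Shannon information, Fisher information and a drift. On the way we prove an Ostrowski theorem for the positive half-line, which lists all its subadditive multiplicative functions.

*AMS subject classifications:* Primary 94A17; secondary 39B62, 12J20, 60A10.
*Keywords and phrases:* additive entropy, partition entropy, Rényi entropy, absolute value, derivation.

**1. Introduction.** We work in the setting of [13] and [17]. Thus $P$ is a finitely additive probability on an algebra of subsets of $\Omega$, with the *Darboux property*: every set $A$ of the algebra has subsets of each measure between $0$ and $P(A)$. Any nonatomic probability space is an example. A real function $I$ of finite partitions is an *additive partition entropy* if $I(\mathcal A\cdot\mathcal B)=I(\mathcal A)+I(\mathcal B)$ whenever $\mathcal A\cdot\mathcal B$ is the common refinement of independent partitions. Null sets do not affect $I$ [13, Proposition 1], so we omit null atoms. For $\mathcal A=\langle A_1,\dots,A_n\rangle$ we write $p_i=P(A_i)$ and $p=(p_i)$.

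Call $\ell$ *logarithmic* if $\ell(ab)=\ell(a)+\ell(b)$. Sobieszek [17, Theorem 1] proved that every additive partition entropy has the form
$$I(\mathcal A)=H(p)+\sum_i\ell_{A_i}(p_i).\tag{1}$$
Here $H$ is an additive entropy of probability vectors, and $A\mapsto\ell_A$ is a finitely additive set function, zero on null sets, whose values are logarithmic functions on $(0,\infty)$. In his notation $\ell_A(a)=\mathfrak m(A)(\log 1/a)$.

Formula (1) does not say what $H$ is. We find both terms under one further requirement, that a finer partition carry no less information. Such an $I$ will be called *monotone*.

The closest known classification concerns additive entropies of probability vectors that are Schur-concave. They are the mixtures of Rényi entropies of orders in $[0,\infty]$. This follows from Mu, Pomatto, Strack and Tamuz [12] and Gour and Tomamichel [5]; see [16, Proposition II.4]. Haapasalo [6] gave an abstract version based on Fritz's Vergleichsstellensatz [4]. These arguments need one distribution whose powers dominate all others. Refinement has no such distribution (Remark 2), and it admits many more entropies, which depend on the arithmetic and the differential algebra of the field $\mathbb R$.

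As a by-product we find all multiplicative Jensen convex functions. This answers a question of Maksa and Páles [11].

**2. The results.** Logarithms are natural. Throughout, $K$ is a subfield of $\mathbb R$, $K_+$ is its set of strictly positive elements, and $\Delta_K$ is the set of unordered probability vectors with entries in $K_+$. Let $\mathcal C_K$ be the convex cone of functions $H\colon\Delta_K\to\mathbb R$ which satisfy $H(p\otimes q)=H(p)+H(q)$ and do not increase when entries are merged. Such functions are nonnegative. The Rényi entropies $R_\alpha(p)=\frac1{1-\alpha}\log\sum p_i^\alpha$ are defined by continuity at $\alpha=1,\pm\infty$.

A *derivation* is an additive map $d\colon K\to\mathbb R$ with $d(xy)=xd(y)+yd(x)$. A *Fisher form* is a symmetric map $Q\colon K\times K\to\mathbb R$ which is a derivation in each variable and satisfies $Q(x):=Q(x,x)\ge0$. The Leibniz rule gives
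$$\frac{Q(b)}b+\frac{Q(c)}c-\frac{Q(b+c)}{b+c}=(b+c)\frac{Q(\theta)}{\theta(1-\theta)},\qquad\theta=\frac b{b+c},\tag{2}$$
and shows that $J_Q(p)=\sum Q(p_i)/p_i$ belongs to $\mathcal C_K$. For $Q(x)=d(x)^2$ this entropy goes back to Daróczy and Maksa [3].

An additive map $D\colon K\to\mathbb R$ is *elliptic* if
$$Q_D(x,y)=\tfrac12\big(D(xy)-xD(y)-yD(x)\big)$$
is a Fisher form. An example is $D=d_0+d_1\circ d_1+\dots+d_k\circ d_k$, for derivations $d_j$ of $\mathbb R$. For elliptic $D$ the function
$$\ell_D(a)=\frac{Q_D(a)}{a^2}-\frac{D(a)}a$$
is logarithmic, and $a\ell_D(a)$ is subadditive by (2).

Example 1. *The following functions $\chi\colon K_+\to(0,\infty)$, which we call standard characters, are multiplicative and subadditive:*

(a) *$\chi(a)=a^t|a|_v$, where $|\cdot|_v$ is a non-Archimedean absolute value on $K$ and $t\le0$;*

(b) *$\chi(a)=a^t|\sigma(a)|^s$, where $\sigma\colon K\to\mathbb C$ is a field embedding, $s>0$ and $t\le\min(0,1-s)$;*

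(c) *$\chi(a)=a^t\exp\ell_D(a)$, where $D$ is elliptic and $t\le1$.*

Lowering $t$ preserves subadditivity, so only the largest $t$ needs checking. Case (a), and case (b) with $s\le1$, are then the triangle inequality. The remaining cases follow from the convexity of $|z|^s$ and of $\exp$.

If $\chi(2)\le1$, binary expansion gives $\chi(n)\le1+\log_2n$. Expanding $(a+b)^n$ then gives $\chi(a+b)\le\max(\chi(a),\chi(b))$.

Example 2. *The cone $\mathcal C_K$ contains the nonnegative multiples of*
$$\log\sum_i\chi(p_i),\qquad\log\max_i\chi(p_i)\quad(\chi(2)\le1),\qquad R_\alpha(p)\quad(1<\alpha\le\infty),$$
*where $\chi$ is a standard character. We say that these entropies are of Rényi type. Their set is denoted by $\mathcal R_K$, and $\mathcal R=\mathcal R_{\mathbb R}$.*

Members of $\mathcal R$ have no common normalisation, so we mix them in the manner of Choquet's conical measures. Let $\mathcal L$ be the vector lattice of functions on $\mathcal R$ generated by the evaluations $E\mapsto E(p)$. A *conical integral* is a Daniell integral on $\mathcal L$, that is, a positive linear functional $\Lambda$ such that $f_n\downarrow0$ implies $\Lambda f_n\to0$. It obeys the dominated convergence theorem and defines an element
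$$H_\Lambda(p)=\int_{\mathcal R}E(p)\,\Lambda(dE)$$
of $\mathcal C_{\mathbb R}$.

Example 3. *Let $\nu\ge0$ be a finite, finitely additive measure and $Q$ a Fisher form on $\mathbb R$. Let $A\mapsto\delta_A$ be a finitely additive set function whose values are derivations of $\mathbb R$. Suppose that $\nu$ and $\delta$ vanish on null sets and that $\delta_\Omega=0$. Then*
$$G_{\nu,Q,\delta}(\mathcal A)=\sum_i\Big(\nu(A_i)\log\frac1{p_i}+\frac{Q(p_i)}{p_i}+\frac{\delta_{A_i}(p_i)}{p_i}\Big)$$
*is an additive partition entropy. For disjoint $B,C$ of measures $b,c>0$ put*
$$\eta(B,C)=\nu(B)\log\frac{b+c}b+\nu(C)\log\frac{b+c}c .$$
*Call $(\nu,Q,\delta)$ admissible if, for all such $B,C$ and all $x\in\mathbb R$,*
$$\Big(\frac{\delta_B(x)}b-\frac{\delta_C(x)}c\Big)^2\le4\,Q(x)\Big(\frac1b+\frac1c\Big)\eta(B,C).\tag{3}$$
*In that case $G_{\nu,Q,\delta}$ is monotone.*

Indeed, with $\theta=b/(b+c)$, splitting an atom $B+C$ into $B$ and $C$ changes the entropy by
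$$\eta(B,C)+(b+c)\Big(\frac{\delta_B(\theta)}b-\frac{\delta_C(\theta)}c\Big)+(b+c)^2\Big(\frac1b+\frac1c\Big)Q(\theta),\tag{4}$$
which is nonnegative by (3).

Theorem 1. *A function $I$ is a monotone additive partition entropy if and only if*
$$I(\mathcal A)=\int_{\mathcal R}E(p)\,\Lambda(dE)+G_{\nu,Q,\delta}(\mathcal A)\tag{5}$$
*for a conical integral $\Lambda$ and an admissible triple $(\nu,Q,\delta)$. Moreover, $I$ determines $\Lambda$, $\nu$, $Q$ and $\delta$ uniquely.*

The list of entropies is explicit because of the following analogue of Ostrowski's theorem, in which no subtraction is available. For $K=\mathbb Q$, a related classification of subsemirings appears in [9].

Theorem 2. *For every subfield $K\subset\mathbb R$, every multiplicative and subadditive function $\chi\colon K_+\to(0,\infty)$ is a standard character.*

A weak bound removes all discontinuous terms from (5).

Corollary 1. *Let $I$ be a monotone additive partition entropy. Suppose that $I(\langle A,\Omega\setminus A\rangle)$ is bounded over all $A$ with $P(A)\in\Theta$, for some $\Theta\subset(0,1)$ of positive Lebesgue measure. Then*
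$$I(\mathcal A)=\int R_\alpha(p)\,\mu(d\alpha)+\sum_i\nu(A_i)\log\frac1{p_i},$$
*where $\mu$ is a finite positive measure on $[-\infty,\infty]\setminus\{1\}$ and $\nu$ is as in Example 3.*

Maksa and Páles [11] observed that $a\exp(d(a)/a)$ is multiplicative and Jensen convex for every derivation $d$. The full list is as follows.

Corollary 2. *A discontinuous multiplicative function $m\colon(0,\infty)\to(0,\infty)$ is Jensen convex if and only if*
$$m(a)=a^\tau\,|\sigma(a)/a|^s\quad(s\ge\tau\ge1)\qquad\text{or}\qquad m(a)=a^\tau\exp\ell_D(a)\quad(\tau\ge1),$$
*where $\sigma\colon\mathbb R\to\mathbb C$ is a field embedding and $D$ is elliptic.*

**3. From partitions to probability vectors.** We derive Theorem 1 from two propositions. The first is proved in Section 4, using Theorem 2. The second is proved, together with Theorem 2, in Section 5, which is independent of Sections 3 and 4.

Proposition 1. *Every $H\in\mathcal C_{\mathbb R}$ has the form $H(p)=\sum p_i\ell(p_i)+H_\Lambda(p)$, with $\ell$ logarithmic and $\Lambda$ a conical integral. For each countable $K$, the restriction of this $H_\Lambda$ to $\Delta_K$ equals $\int E\,\mu_K(dE)$ for a finite Borel measure $\mu_K$ on $\mathbb R^{\Delta_K}$ carried by $\mathcal R_K$. Any conical integral $\Lambda$ is determined by $H_\Lambda$.*

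Proposition 2. *A logarithmic function $\ell$ on $K_+$ satisfies*
$$\theta\ell(\theta)+(1-\theta)\ell(1-\theta)\ge0\qquad(\theta\in K,\ 0<\theta<1)\tag{6}$$
*if and only if $\ell=-\gamma\log+\ell_D$ with $\gamma\ge0$ and $D$ elliptic. The pair $(\gamma,D)$ is unique.*

We also need three lemmas.

Lemma 1. *Let $m$ be a real finitely additive set function which vanishes on null sets and is bounded below on the sets of some fixed measure $\theta\in(0,1)$. There is a unique additive $\alpha\colon\mathbb R\to\mathbb R$ such that $m-\alpha\circ P$ is bounded and vanishes at $\Omega$.*

Proof. Cut $\Omega$ into $N$ cells of equal measure, where $2/N<\min(\theta,1-\theta)$. Let $Y=C_1+C_2$ be a union of two cells. By adjoining a fixed set of measure $\theta-1/N$ outside $Y$, we see that $m$ is bounded below on the subsets of $Y$ of measure $1/N$. By complementation in $Y$ it is also bounded above there.

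Applying this to $(C_1\setminus V)+W$ bounds $|m(W)-m(V)|$ for $V\subset C_1$ and $W\subset C_2$ of equal measure. Two subsets of one cell can be compared through another cell. Any two sets of equal measure can be cut into at most $N^2$ pairs of these kinds. Hence $|m(W)-m(V)|$ is bounded over all pairs with $P(V)=P(W)$.

Choose $V_t$ of measure $t$ and put $g(t+k)=m(V_t)+km(\Omega)$ for $0\le t<1$, $k\in\mathbb Z$. Then $g(x+y)-g(x)-g(y)$ is bounded. To see this for $x,y\in[0,1)$, use two disjoint sets if $x+y<1$, and two sets covering $\Omega$ otherwise. By Hyers' theorem [7], $g-\alpha$ is bounded for some additive $\alpha$, and necessarily $\alpha(1)=m(\Omega)$. Uniqueness holds because an additive function bounded on $[0,1]$ and zero at $1$ vanishes. □

Lemma 2. *Let $m_1,\dots,m_k$ be bounded finitely additive set functions, $P(B)>0$, and $(p_1,\dots,p_n)$ a probability vector. There are finite families of partitions $B=B_1+\dots+B_n$, with $P(B_i)=p_iP(B)$, over which the averages of all $m_j(B_i)$ are arbitrarily close to $p_im_j(B)$.*

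Proof. Cut $B$ into $N$ cells of equal measure. Give $\lfloor Np_i\rfloor$ cells to $B_i$ and share out the remaining cells, of which there are fewer than $n$. Do this for each of the $N$ cyclic shifts of the cells. Since the $m_j$ have finite total variation, the error in the averages is $O(1/N)$. □

For $p\in\Delta_{\mathbb R}$ and $0<a<\frac12$ put
$$q=\big(a,\ \tfrac12,\ (\tfrac12-a)p^{\otimes n}\big),\qquad\tilde q=\big(ap,\ \tfrac12,\ (\tfrac12-a)p^{\otimes n}\big),\qquad T_{a,n}H(p)=\frac{H(\tilde q)-H(q)}a .$$

Lemma 3. *If $a_N\to0$, then $\lim_N\lim_nT_{a_N,n}H_\Lambda(p)=0$ for every conical integral $\Lambda$. The same holds for finite-valued mixtures of members of $\mathcal R_K$ with respect to a measure, when $p\in\Delta_K$ and $a_N\in K$.*

Proof. The vector $\tilde q$ refines $q$ and is refined by $q\otimes p$. So $0\le aT_{a,n}E(p)\le E(p)$ for every $E$ of Rényi type. Suppose $E(p)>0$.

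For the first two kinds in Example 2, the block $(\frac12-a)p^{\otimes n}$ dominates the sum or the maximum as $n\to\infty$. Hence $T_{a,n}E(p)\to0$. For $R_\infty$ the increment is zero.

For $1<\alpha<\infty$ put $u=\sum p_i^\alpha<1$ and $M_n=2^{-\alpha}+(\frac12-a)^\alpha u^n$. Then
$$T_{a,n}R_\alpha(p)=\frac1{a(\alpha-1)}\log\frac{a^\alpha+M_n}{a^\alpha u+M_n}\le2(2a)^{\alpha-1}R_\alpha(p),$$
and the limit in $n$ exists. Now apply dominated convergence twice. □

Proof of Theorem 1. Sufficiency was shown in Section 2. Let $I$ be monotone, so that $I\ge0$, and write it in the form (1).

*Step 1: normalisation.* Fix $a>0$ and put $\theta=a/(1+a)$. If $P(A)=\theta$, then
$$0\le I(\langle A,\Omega\setminus A\rangle)=H(\theta,1-\theta)+\ell_\Omega(1-\theta)+\ell_A(a).$$
Lemma 1, applied to $A\mapsto\ell_A(a)$, gives an additive function $\alpha_a$. By uniqueness $\alpha_{ab}=\alpha_a+\alpha_b$. We move $\sum\alpha_{p_i}(p_i)$ from the second term of (1) into $H$. Thus we may assume that $\ell_\Omega=0$ and that $A\mapsto\ell_A(a)$ is bounded for each $a$.

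Now $H\in\mathcal C_{\mathbb R}$. Indeed, suppose that $q$ arises from $p$ by merging, with $p_i$ going into $q_{j(i)}$. Every partition with vector $p$ satisfies
$$H(p)-H(q)+\sum_i\ell_{A_i}(p_i/q_{j(i)})\ge0,$$
and by Lemma 2 the sum has averages arbitrarily close to $0$.

Apply Proposition 1 to $H$, and add $P(A)\ell$ to $\ell_A$. This preserves boundedness and gives
$$I(\mathcal A)=H_\Lambda(p)+G(\mathcal A),\qquad G(\mathcal A)=\sum_i\ell_{A_i}(p_i).$$

*Step 2: $G$ is monotone.* Splitting an atom $B+C$ changes $G$ by
$$\Gamma(B,C)=\ell_B(\theta)+\ell_C(1-\theta),\qquad\theta=b/(b+c).$$
Cut each of $B$ and $C$ into $N$ pieces of equal measure, denoted $B_j$ and $C_j$. Then $\Gamma(B,C)=\sum_j\Gamma(B_j,C_j)$.

Take $p=(\theta,1-\theta)$ and $a=(b+c)/N$ in Lemma 3. Let $\mathcal A_j$ be a partition with vector $q$ whose first atom is $B_j+C_j$. Let $\tilde{\mathcal A}_j$ arise by splitting that atom into $B_j$ and $C_j$. The lemma gives
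$$\Gamma(B,C)=\lim_N\lim_n\sum_{j=1}^N\big(I(\tilde{\mathcal A}_j)-I(\mathcal A_j)\big)\ge0.\tag{7}$$

*Step 3: the form of $G$.* Let $P(B)=b>0$. Average (7) by Lemma 2 over splittings of $B$ in the proportion $\theta:1-\theta$. This shows that $\ell_B/b$ satisfies (6). Hence
$$\ell_B/b=-\gamma_B\log+\ell_{D_B}.$$
By uniqueness in Proposition 2, the set functions $\nu(B)=b\gamma_B$ and $bD_B$, taken to be zero on null sets, are finitely additive. Write $Q_B=Q_{D_B}$.

Let $B,C$ be disjoint sets of positive measure, and let $\theta\in(0,1)$ now be arbitrary. Average $\Gamma(B',C')/\varepsilon$ over subsets $B'\subset B$ and $C'\subset C$ of measures $\varepsilon\theta$ and $\varepsilon(1-\theta)$, where $\varepsilon=\min(b,c)$. We get
$$h(\theta)+(D_C-D_B)(\theta)+\frac{Q_B(\theta)}\theta+\frac{Q_C(\theta)}{1-\theta}\ge0,\tag{8}$$
where $h(\theta)=-\gamma_B\theta\log\theta-\gamma_C(1-\theta)\log(1-\theta)$.

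Substitute $r+sx$ for $\theta$, with $r,s$ rational. The pairs $(r+sx,s)$ are dense in the plane. Therefore
$$h(\theta)+s(D_C-D_B)(x)+s^2\Big(\frac{Q_B(x)}\theta+\frac{Q_C(x)}{1-\theta}\Big)\ge0$$
for all $\theta\in(0,1)$ and $s,x\in\mathbb R$. It follows that
$$(D_C-D_B)(x)^2\le4h(\theta)\Big(\frac{Q_B(x)}\theta+\frac{Q_C(x)}{1-\theta}\Big).\tag{9}$$

For rational $r$ and elliptic $D$ we have
$$D((x-r)^2)=2(x-r)D(x)+2Q_D(x),\qquad Q_D((x-r)^2)=4(x-r)^2Q_D(x).$$
Insert $(x-r)^2$ into (9) and let $r\to x$. The result is $Q_B=Q_C$. Taking $C=\Omega\setminus B$ and using additivity, we find that every $Q_B$ equals $Q:=Q_\Omega$.

Consequently $\delta_B=b(D_\Omega-D_B)$ is a derivation. Since $\sum D_\Omega(p_i)=D_\Omega(1)=0$, we obtain $G=G_{\nu,Q,\delta}$. Inequality (9) at $\theta=b/(b+c)$ is (3).

*Step 4: uniqueness.* In any representation (5), the increments (4) are given by formula (7). So $I$ determines $G_{\nu,Q,\delta}$, hence $H_\Lambda$, and hence $\Lambda$. It determines $\nu$, because (4) equals $\nu(B+C)\log2$ when $b=c$.

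Condition (3) with $C=\Omega\setminus B$ gives $\delta_B(x)^2\le4Q(x)\nu(\Omega)$. We can therefore average (4), as in (8), for two admissible triples at once. If both represent $I$, they give the same function
$$\theta\mapsto\frac{\delta_B(\theta)}b-\frac{\delta_C(\theta)}c+\frac{Q(\theta)}{\theta(1-\theta)} .$$
The substitution $r+sx$ separates the terms linear and quadratic in $s$. This determines $Q$ and, on taking $C=\Omega\setminus B$, also $\delta$. □

Proof of Corollary 1. Put $H=\nu(\Omega)R_1+J_Q+H_\Lambda$, and abbreviate $H(\theta,1-\theta)$ to $H(\theta)$. By Lemma 2, $H$ is bounded on $\Theta$. Choosing one of two coins by a fair toss shows that
$$H\big(\tfrac{\theta+\theta'}2\big)\le H(\theta)+H(\theta')+H(\tfrac12).$$
By Steinhaus' theorem, $H$ is bounded near some rational $\theta_0\in(0,1)$. So are its three nonnegative summands. As $Q(r+sx)=s^2Q(x)$ for rational $r,s$, we get $Q=0$. Then (3) gives $\delta=0$.

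Fix a countable $K$ and $a\in K_+$. Choose integers $j_n\to\infty$ and $k_n$ with $b_n=a^{j_n}2^{-k_n}\to1$. For any standard character,
$$\log\chi(b_n)=j_n\big(\log\chi(a)-\log\chi(2)\log_2a\big)+o(1).$$
If the bracket is nonzero, each nonzero entropy $E$ built from $\chi$ in Example 2 satisfies $E(\theta_0b_n)+E(\theta_0/b_n)\to\infty$. By Fatou's lemma this happens only on a $\mu_K$-null set.

Since $K$ is countable, $\mu_K$-almost every $E$ is a multiple of some $R_\alpha$ with $\alpha\ne1$. The multiplier and the order are Borel functions of $E\neq0$, being determined by $E(\frac12)$ and $E(\frac13)$. Thus $H_\Lambda$ agrees on $\Delta_K$ with a mixture of the $R_\alpha$ against a finite measure. Such mixtures are continuous on each open simplex, because $0\le R_\alpha\le R_{-\infty}$. Hence the mixture found for $K=\mathbb Q$ serves for every $K$. □

**4. Entropies of probability vectors.** To prove Proposition 1 we find the extreme rays of $\mathcal C_K$. We use the language of preordered semifields from [4].

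Let $S$ be the set of nonempty formal sums $x=[x_1]+\dots+[x_n]$ with $x_i\in K_+$. Multiplication is given by $[a][b]=[ab]$, and the *mass* is $\|x\|=\sum x_i$. An integer $n$ stands for $[1]+\dots+[1]$, which differs from $[n]$ when $n>1$. Write $x\ge y$ if $y$ arises from $x$ by merging.

The set $S$ lies in the integral group ring of the torsion-free group $K_+$, which is a domain. Let $F$ be the set of quotients of elements of $S$. It is closed under addition, multiplication and division, and mass extends to it. The elements of mass $1$ form the group $F_1=\{p/q:p,q\in\Delta_K\}$.

Put $x/z\ge y/z$ whenever $x\ge y$ in $S$ and $z\in S$. This preorder on $F$ respects sums and products. Each $H\in\mathcal C_K$ extends uniquely to $F$ so that $H(xy)=H(x)+H(y)$ and $H([a])=0$. The extension is monotone.

The next lemma shows that extremality forces a form of Rényi's mean value postulate [15].

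Lemma 4. *If $H$ spans an extreme ray of $\mathcal C_K$, then for $x,y,z\in F$,*
$$\|x\|=\|y\|,\quad H(x)\le H(y)\quad\Longrightarrow\quad H(x+z)\le H(y+z).\tag{10}$$

Proof. For $g\in F_1$ put
$$\pi(g)=\sup_{y,z\in F}\big(H(gy+z)-H(y+z)\big).$$
Then $\pi(gg')\le\pi(g)+\pi(g')$. If $g\le1$, then $\pi(g)\le0$. If $g\ge1$, then $gy+z\le g(y+z)$, so $\pi(g)\le H(g)$. Thus $\pi$ is finite, and $\bar\pi(g)=\lim\pi(g^n)/n$ is a finite sublinear function on $F_1$.

Fix $g$. The Hahn–Banach theorem gives a homomorphism $H'\le\bar\pi$ with $H'(g)=\bar\pi(g)$. For $p\ge q$ the bounds above yield
$$0\le H'(p)-H'(q)\le H(p)-H(q).$$
Both $H'$ and $H-H'$ therefore lie in $\mathcal C_K$, and extremality gives $H'=\kappa H$ with $0\le\kappa\le1$. So $H(g)\le0$ implies $\bar\pi(g)\le0$.

Now take $x,y,z$ as in (10), and write $g=x/y=p/q$ with $p,q\in\Delta_K$. Let $n=mN$. For $0\le j\le m$, let $w_j$ be the sum of the terms $\binom nky^kz^{n-k}$ with $jN\le k<(j+1)N$ and $k\le n$. For these $k$ we have $g^k\le p^Ng^{jN}$. Hence
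$$(gy+z)^n\le p^N\sum_jg^{jN}w_j .$$
Removing the factors $g^{jN}$ one at a time gives
$$nH(x+z)\le NH(p)+\sum_{j=1}^m\pi(g^{jN})+nH(y+z).$$
Divide by $n$, let $N\to\infty$, and then let $m\to\infty$. □

We say that $H$ obeys the *chain rule* if, for $x,y\in S$ and $\theta=\|x\|/\|x+y\|$,
$$H(x+y)=\theta H(x)+(1-\theta)H(y)+H(\theta,1-\theta).\tag{11}$$
The next proof follows the pattern of Fritz's type classification [4, Sections 4 and 5]. In particular, the comparison of $g+g^{-1}$ with $2$ comes from there.

Lemma 5. *If $H\in\mathcal C_K$ satisfies (10), then $H$ obeys the chain rule or belongs to $\mathcal R_K$.*

Proof. Assume $H\ne0$, and let $V=H(F_1)$, a nonzero subgroup of $\mathbb R$. Write $x\preceq y$ when $\|x\|=\|y\|$ and $H(x)\le H(y)$. By (10) this relation respects sums and products. For $\theta\in K\cap(0,1)$, the formula
$$\Phi_\theta(H(g))=H([\theta]g+[1-\theta]),\qquad g\in F_1,$$
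therefore defines a nondecreasing function $\Phi_\theta\colon V\to V$. It is $1$-Lipschitz, since $gx+y\preceq g(x+y)$ for $g\succeq1$. Moreover
$$H(x+y)=H(y)+\Phi_\theta\big(H(x)-H(y)\big),\qquad\theta=\|x\|/\|x+y\|.$$

*Step 1: three cases.* Let $g\in F_1$ and $w=H(g)>0$. The elements $g+g^{-1}$ and $2$ are comparable under $\preceq$, and
$$(gx+y)(g^{-1}x+y)=x^2+y^2+(g+g^{-1})xy .$$
Comparison with $(x+y)^2$ shows that the sequences $n\mapsto\Phi_\theta(v+nw)$, $n\in\mathbb Z$, are either convex for all $\theta,v$ or concave for all $\theta,v$. Together with the Lipschitz property, this gives the limits
$$\tau_\pm(\theta)=\lim_{v\to\pm\infty}\Phi_\theta(v)/v\in[0,1].$$

Commutativity and associativity of addition give
$$\Phi_\theta(v)=v+\Phi_{1-\theta}(-v),\qquad\Phi_\theta(\Phi_{\theta'}(v))=\Phi_{\theta\theta'}(v)+O(1).$$
So $\tau_+(\theta)+\tau_-(1-\theta)=1$, and the functions $\tau_\pm$ are multiplicative. Being at most $1$, they are monotone. Hence $\tau_\pm(\theta)=\theta^{\beta_\pm}$ with $\beta_\pm\in[0,\infty]$. Letting $\theta\to0$ leaves three possibilities:
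$$(\tau_+,\tau_-)=(\theta,\theta),\qquad(1,0),\qquad(0,1).$$

In the first case the sequences above have equal slopes at both ends, so they are affine. This is (11).

Replacing $H$ by $-H$ preserves (10) and exchanges the other two cases. Steps 2 and 3 use only the relation $\preceq$, so in them we may assume $(\tau_+,\tau_-)=(1,0)$. All the sequences above are then convex.

*Step 2: a finite limit.* Let $\lambda(\theta)=\inf\Phi_{1-\theta}\in[-\infty,\infty)$. This is the limit of $H(x+y)-H(y)$ as $H(x)\to-\infty$, with $y$ and $\|y\|/\|x+y\|=\theta$ fixed. Add two such terms $x,x'$ to $y$, and let $H(x')$ tend to $-\infty$ much faster than $H(x)$. Since $H(x+x')\to-\infty$ as well, we get
$$\lambda(\theta\theta')=\lambda(\theta)+\lambda(\theta').$$
So $\lambda$ is finite everywhere or nowhere.

Suppose it is nowhere finite. By convexity every $\Phi_\theta$ is then strictly increasing, so a common summand can be cancelled in $\preceq$. Since $\tau_+=1$, there is $u\succeq1$ with $u^2+2\succeq3u$. We claim that $u+u^{-n}\succeq2$ for all $n\ge0$. This is clear for $n=0$. If it holds for $n$, then
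$$u+u^{-n-1}+1=u+u^{-1}(u+u^{-n})\succeq u+2u^{-1}\succeq3,$$
and we cancel $1$. But the claim implies $\lambda(\frac12)\ge H(2)-H(u)$, a contradiction. Hence $\lambda$ extends to a real logarithmic function on $K_+$.

*Step 3: the formula.* Put $\tilde H(x)=H(x)+\lambda(\|x\|)$. Then $\tilde H(x+y)\ge\tilde H(y)$, and the difference tends to $0$ as $H(x)\to-\infty$ with $y$ and $\|x\|$ fixed. The inequality
$$\tilde H(x+z)-\tilde H(y+z)\le\max\big(0,\tilde H(x)-\tilde H(y)\big)$$
holds when $\|x\|=\|y\|$. It then holds for all $x,y$: add terms to equalise the masses, and let their $H$-values tend to $-\infty$. Consequently
$$\max_i\tilde H(x_i)\le\tilde H(x_1+\dots+x_n)\le\max_i\tilde H(x_i)+\tilde H(n).$$
The function $n\mapsto\tilde H(n)$ is logarithmic and nondecreasing, so it equals $\kappa\log n$ for some $\kappa\ge0$.

Apply these bounds to the multinomial expansion of $p^n$, which has polynomially many terms. Dividing by $n$ and letting $n\to\infty$ gives
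$$H(p)=\max_r\Big(\kappa R_1(r)+\sum_ir_i\lambda(p_i)\Big),$$
where $r$ ranges over the closed probability simplex. The maximum equals $\kappa\log\sum e^{\lambda(p_i)/\kappa}$ if $\kappa>0$, and $\max\lambda(p_i)$ if $\kappa=0$.

*Step 4: the character.* Suppose no change of sign was made, and use $H(\theta,1-\theta)\ge0$. For $\kappa>0$ it says that $\chi=e^{\lambda/\kappa}$ is subadditive. For $\kappa=0$ it says that $\chi=e^\lambda$ satisfies $\chi(a+b)\le\max(\chi(a),\chi(b))$. By Theorem 2, $H\in\mathcal R_K$.

If the sign was changed, the formula of Step 3 is nonpositive. Then $\lambda\le0$ on $K\cap(0,1)$, so $\lambda$ is a nonnegative multiple of $\log$. The original $H$ is then a positive multiple of some $R_\alpha$ with $1<\alpha\le\infty$. □

We shall twice use a standard lifting fact. *If a commutative ring maps onto $\mathbb R$ with nilpotent kernel, then any ring section over a subfield extends to $\mathbb R$, and a section over $\mathbb Q$ exists.* Indeed, elements outside the kernel are units. So one can lift a transcendence basis freely, and then lift algebraic elements by Hensel's lemma. The ring in part (i) below is the device of Jessen, Karpf and Thorup [8].

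Lemma 6. (i) *If $H\in\mathcal C_{\mathbb R}$ obeys the chain rule, then $H(p)=\sum p_i\ell(p_i)$ with $\ell$ logarithmic.*

(ii) *For countable $K$, restriction maps $\mathcal R$ onto $\mathcal R_K$.*

Proof. (i) The function $f(a,b)=(a+b)H([a]+[b])$ is symmetric and positively homogeneous. By (11) it is a $2$-cocycle. The operations
$$(a,s)+(b,t)=(a+b,\,s+t+f(a,b)),\qquad(a,s)(b,t)=(ab,\,at+bs)$$
make $(0,\infty)\times\mathbb R$ an additively cancellative commutative semiring. Its ring of differences maps onto $\mathbb R$ with a kernel of square zero. The fibre over $a>0$ consists of the pairs $(a,s)$.

Write a section as $a\mapsto(a,-a\ell(a))$ for $a>0$. Then $\ell$ is logarithmic and
$$f(a,b)=a\ell(a)+b\ell(b)-(a+b)\ell(a+b).$$
The claim follows from (11) by induction.

(ii) Non-Archimedean absolute values extend to any field extension. An embedding of the countable field $K$ into $\mathbb C$ extends to $\mathbb R$, by means of a transcendence basis.

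Let $D$ be elliptic. Extend $Q_D$ bilinearly to $\mathbb R\otimes_{\mathbb Q}K$ and divide by its null space. This gives an inner product space $U$ and a derivation $d\colon K\to U$ with $Q_D(x,y)=\langle dx,dy\rangle$. Give $\mathbb R\times U\times\mathbb R$ the product
$$(a,\xi,s)(b,\zeta,t)=(ab,\ a\zeta+b\xi,\ at+bs+2\langle\xi,\zeta\rangle).$$
The map $x\mapsto(x,dx,Dx)$ is a section over $K$. The last coordinate of an extension to $\mathbb R$ is elliptic and extends $D$. □

Proof of Proposition 1. Let $K$ be countable. Choose weights $w_p>0$, $p\in\Delta_K$, with $\sum w_pH(p)\le1$. The set
$$\Big\{E\in\mathcal C_K:\sum w_pE(p)\le1\Big\}$$
is compact, convex and metrisable. Its nonzero extreme points span extreme rays of $\mathcal C_K$. By Choquet's theorem [14], the restriction of $H$ is the barycentre of a probability measure on the extreme points.

The chain rule is a closed linear condition. We split the measure according to whether it holds. By Lemmas 4 and 5,
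$$H=H_1+H_2\quad\text{on }\Delta_K,\qquad H_2=\int E\,\mu_K(dE),$$
where $H_1\in\mathcal C_K$ obeys the chain rule and $\mu_K$ is carried by $\mathcal R_K$.

By (11), $T_{a,n}H_1(p)=H_1(p)$. Lemma 3 now gives $H_1(p)=\lim_N\lim_nT_{1/N,n}H(p)$, which does not depend on $K$. So $H_1$ and $H_2$ are defined on all of $\Delta_{\mathbb R}$, and Lemma 6(i) describes $H_1$.

It remains to join the measures $\mu_K$. For $E$ of Rényi type and probability vectors $q_1,\dots,q_k$ we have
$$\max_jE(q_j)=\lim_n\frac1n\Big[E\Big(1+\sum_jq_j^{\,n}\Big)-E\Big(1+\sum_jq_j^{-n}\Big)\Big].\tag{12}$$
Indeed, for the first two kinds in Example 2 the two terms, divided by $n$, tend to $\max E(q_j)$ and $0$. For the third kind they tend to $0$ and $-\max E(q_j)$. By monotonicity the bracket lies between $0$ and $2n\sum E(q_j)$.

The bracket is linear in $E$. By dominated convergence, the integral of $\max_jE(q_j)$ is therefore determined by the integrals of the evaluations. This holds both for $\mu_K$ and for any conical integral.

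Every element of $\mathcal L$ is a difference of two maxima of linear combinations of evaluations. If the coefficients are rational, we clear denominators and add a common evaluation, which brings each maximum to the form (12). Real coefficients follow by approximation, with errors at most $\varepsilon E(q)$ for a fixed $q$. So a conical integral $\Lambda$ is determined by $H_\Lambda$.

Let $\mathcal L_K\subset\mathcal L$ be generated by the evaluations at points of $\Delta_K$. By Lemma 6(ii), $\mu_K$ defines a Daniell integral on $\mathcal L_K$. The preceding argument shows that these integrals are compatible. Any sequence in $\mathcal L$ lies in a single $\mathcal L_K$. Their union is therefore a conical integral $\Lambda$, and $H_\Lambda=H_2$. □

**5. Two functional inequalities.** Inequality (6) is the one behind nonnegative information functions and the near-derivations of [10]. The first step below recovers results of Daróczy and Kátai [2] and of Daróczy and Maksa [3].

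Proof of Proposition 2. Condition (6) says that $\varphi(a)=a\ell(a)$ is subadditive. Sufficiency follows from (2). Uniqueness follows from $\ell_D(2)=0$ and from $\ell_D(1+rx)/r\to-D(x)$ as $r\to0$ through the rationals.

*Step 1: the Shannon term.* Since $\varphi(1)=0$, the function $\varphi$ is nonincreasing on the positive integers. Compare $k^j$ with $2^i$ while their ratio tends to $1$ from either side. This gives $\ell=-\gamma\log$ on $\mathbb Q_+$, with $\gamma\ge0$.

Put $\ell_0=\ell+\gamma\log$ and $w_k=\binom nk\theta^k(1-\theta)^{n-k}$. Then
$$0\le\sum_k\varphi(w_k)\le n\big(\theta\ell_0(\theta)+(1-\theta)\ell_0(1-\theta)\big)+\gamma\log(n+1).$$
So $\ell_0$ satisfies (6), and we may assume $\gamma=0$. Now $\varphi$ is $\mathbb Q_+$-homogeneous, hence convex for rational weights.

*Step 2: the operator.* By convexity the limit
$$-D(x)=\lim_{r\downarrow0,\ r\in\mathbb Q}\frac{\varphi(1+rx)}r=\lim_{r\downarrow0,\ r\in\mathbb Q}\frac{\ell(1+rx)}r$$
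is finite and subadditive in $x$. It is odd, because $\ell(1+rx)+\ell(1-rx)=\ell(1-r^2x^2)=O(r^2)$. Thus $D$ is additive, $D(1)=0$, and convexity gives
$$D(a)\ge-\varphi(a),\qquad a\in K_+.\tag{13}$$
We also have
$$0\le\varphi(1+rx)+\varphi(1-rx)=\ell(1-r^2x^2)+rx\big(\ell(1+rx)-\ell(1-rx)\big).$$
Dividing by $r^2$ and letting $r\to0$ gives $D(x^2)\ge2xD(x)$, that is, $Q_D(x)\ge0$.

*Step 3: $D$ is elliptic.* Let $a\in K_+$ and let $r>a$ be rational. Applying (13) to $a^n$ and to $a^n(r-a)$ gives
$$D(a^n)\ge-O(na^n),\qquad D(a^{n+1})\le rD(a^n)+O(na^n).$$
Hence $D(a^n)=O(r^n)$.

Fix $x\in K$. Let $M$ be the real-linear functional on $\mathbb R[X]$ with $M(X^n)=D(x^n)$, and put $m_n=M((X-x)^n)$. For any $a>0$ with $x-a$ rational,
$$m_n=\sum_k\binom nkD(a^k)(-a)^{n-k}=O((3a)^n).$$
So $|m_n|^{1/n}\to0$.

On the other hand, $M(f^2)\ge2f(x)M(f)$ holds for rational polynomials $f$, and so for real ones. The matrix $(m_{i+j})_{i,j\ge1}$ is therefore positive semidefinite. If $m_4>0$, then $(m_{2k})_{k\ge1}$ is positive and log-convex. It is then bounded below by a geometric sequence, which is impossible. Thus $m_4=0$, and $m_3^2\le m_2m_4$ gives
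$$D(x^3)-3xD(x^2)+3x^2D(x)=0.$$
Polarising this identity gives $Q_D(xy,z)=xQ_D(y,z)+yQ_D(x,z)$. So $D$ is elliptic.

*Step 4: $\ell=\ell_D$.* The logarithmic function $e=\ell-\ell_D$ satisfies $e(a)\ge-Q_D(a)/a^2$ by (13). Applying this also to $1/a$ gives $|e(a)|\le Q_D(a)/a^2$. With $a_k=1+k(a-1)/N$ we obtain
$$|e(a)|\le\sum_{k=0}^{N-1}|e(a_{k+1}/a_k)|\le\sum_{k=0}^{N-1}\frac{Q_D(a)}{(Na_ka_{k+1})^2}\longrightarrow0.\qquad\square$$

Proof of Theorem 2. Put $\chi(0)=0$, and note that $\chi(n)\le n$ for positive integers $n$. A subadditive power function is of type (c), so assume that $\chi$ is not a power function. Then $\log\chi$ is unbounded below on every open interval of $K_+$.

Call a sequence $(\beta_j)$ in $K_+$ *negligible* if $\chi(\beta_j)\to0$. For $x,y\in K$ with $y>\max(x,0)$ define
$$\rho(x,y)=\inf\ \liminf_j\chi(x+\beta_j)\in[0,\infty].$$
The infimum is over negligible sequences with $0<x+\beta_j<y$. Adding and scaling such sequences gives
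$$\rho(x+x',y+y')\le\rho(x,y)+\rho(x',y'),\qquad\rho(ax,ay)=\chi(a)\rho(x,y)\quad(a\in K_+).\tag{14}$$
The identity $(x+\beta)(1+\beta')=x+\beta+(x+\beta)\beta'$ gives
$$\rho(x,yy')\le\rho(x,y)\rho(1,y')\qquad\text{if }\rho(x,y)<\infty,\ y'>1.\tag{15}$$

The function $\psi(y)=\rho(1,y)$, $y>1$, is nonincreasing and at most $1$. We claim that it is multiplicative. In view of (15), it suffices to prove $\psi(yy')\ge\psi(y)\psi(y')$ when $\psi(y)>0$. Let $(\beta_j)$ be negligible with $1+\beta_j<yy'$, and put $r=(y-1)/(yy'-1)$. Then
$$1+\beta_j=(1+r\beta_j)(1+\beta_j'),\qquad\beta_j'=\frac{(1-r)\beta_j}{1+r\beta_j}.$$
The two factors are less than $y$ and $y'$ respectively. The sequence $(\beta_j')$ is negligible because $\psi(y)>0$. This proves the claim. Hence either $\psi(y)=y^t$ with $t\le0$, or $\psi\equiv0$.

*Case 1: $\psi(y)=y^t$.* Put $N(a)=\chi(a)a^{-t}$. By (14), $\rho(a,y)=N(a)y^t$ for $0<a<y$.

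Take a negligible sequence with $2<\beta_j<3$, and let $w_j=\beta_j-1$. Suppose that $\chi(w_j)\to\infty$. Then $(1/w_j)$ is negligible, $1+1/w_j<2$, and
$$\chi(1+1/w_j)=\chi(\beta_j)/\chi(w_j)\to0 .$$
This contradicts $\psi(2)>0$. Therefore $\rho(-1,2)<\infty$.

By (14) and (15) there is $C\ge1$ with $\rho(\pm b,y)\le CN(b)y^t$ for $b\in K_+$ and $y>2b$. For $a,b\in K_+$ with $a\pm b>0$, and for large $y$, it follows that
$$N(a\pm b)(2y)^t=\rho(a\pm b,2y)\le C\big(N(a)+N(b)\big)y^t .$$
So the even extension of $N$ to $K$, with $N(0)=0$, is multiplicative and satisfies $N(x+y)\le C'\max(N(x),N(y))$.

By the theorems of Artin and Ostrowski [1], such a function is either a non-Archimedean absolute value or equals $|\sigma(\cdot)|^s$ for an embedding $\sigma\colon K\to\mathbb C$ and some $s>0$. In the latter case $\chi(2)\le2$ gives $s+t\le1$. Thus $\chi$ is of type (a) or (b).

*Case 2: $\psi\equiv0$.* For every $\varepsilon>0$ there is $\beta\in K_+$ with $\beta<\varepsilon$ and $\chi(\beta)+\chi(1+\beta)<\varepsilon$. Put $\kappa=1+2\beta$. Then
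$$\kappa^n+1=2\sum_{k\text{ even}}\binom nk\beta^k(1+\beta)^{n-k},$$
and so
$$1<\kappa<1+2\varepsilon,\qquad\chi(\kappa)\le\varepsilon,\qquad\chi(\kappa^n+1)\le2\varepsilon^n.\tag{16}$$
We shall show that $\sum p_i\log(\chi(p_i)/p_i)\ge0$ for all $p\in\Delta_K$. Proposition 2, applied to $\log(\chi(a)/a)$, then shows that $\chi$ is of type (c).

Suppose that the sum is less than $\log\lambda$ for some $\lambda\in(0,1)$. Put $z_i=\chi(p_i)/(\lambda p_i)$. Then $\sum p_iz_i^s<1$ for some small $s>0$. Choose rationals $r_i>z_i^s$ with $y:=\sum p_ir_i<1$.

For a word $\omega$ in the indices $i$, let $p_\omega,z_\omega,r_\omega$ be the corresponding products. Call $\omega$ *good* if $z_\omega\le1$, and *bad* otherwise. A good word of length $n$ has $\chi(p_\omega)\le\lambda^np_\omega$. Hence
$$\chi\Big(\sum_{\omega\in W}p_\omega\Big)\le\lambda^n\quad\text{for every set }W\text{ of good words of length }n.\tag{17}$$

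Let $e_n$ be the total probability of the bad words of length $n$. Bad words have $r_\omega>1$, so
$$e_n':=y^n-e_n=\sum_\omega\big(r_\omega-1_{\{\omega\text{ bad}\}}\big)p_\omega$$
has nonnegative coefficients. If $h$ is a common denominator of the $r_i$, the coefficients of $h^ne_n'$ are integers not exceeding $h^nr_\omega$. Subadditivity therefore gives a constant $C$, independent of $n$, such that
$$\chi(e_n)\le C^n,\qquad\chi(e_n')\le C^n,\qquad\chi(y)\le C.$$

Fix $m$ with $y^m<\frac12$, and put $w=1-e_m$. Then $w>\frac12$, and $\chi(w)<1$ by (17). Next choose $\varepsilon$ in (16) so small that $C\varepsilon<1$ and $v:=(\kappa y)^m<\frac12$. Then $\chi(v)<1$. For $n=mk$ we have the identity
$$1=(1-e_n-w^k)+(w^k-v^k)+\kappa^ne_n'+(\kappa^n+1)e_n .$$

All four terms are nonnegative. The first is the probability of those good words that are not concatenations of $k$ good words of length $m$, so (17) applies to it. The second equals $(w-v)\sum_{j<k}w^jv^{k-1-j}$. Applying $\chi$ we get
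$$1\le\lambda^n+k\,\chi(w-v)\max\big(\chi(w),\chi(v)\big)^{k-1}+3(C\varepsilon)^n .$$
The right-hand side tends to $0$ as $k\to\infty$, a contradiction. □

The proof of Theorem 1 is now complete.

Proof of Corollary 2. Let $m$ be multiplicative and Jensen convex. It is convex for rational weights, so $m(r)=r^\tau$ on $\mathbb Q_+$ for some $\tau$. By the Hahn–Banach theorem over $\mathbb Q$, there is an additive $A$ with $m(a)\ge1+A(a-1)$ for all $a>0$.

Suppose $\tau<1$. Replace $a$ by $ra$ and let $r\to\infty$ through the rationals. This gives $A\le0$ on $(0,\infty)$, so $A$ is linear. Then $\log m$ is bounded below near $1$, and $m$ is continuous. Hence $\tau\ge1$.

Put $\chi=m^{1/\tau}$. For rationals $r>\chi(a)$ and $r'>\chi(b)$ we have $m(a/r)<1$ and $m(b/r')<1$. By convexity $m((a+b)/(r+r'))<1$, so $\chi(a+b)<r+r'$. Thus $\chi$ is subadditive and $\chi(2)=2$, and Theorem 2 gives the stated forms. Conversely, a subadditive multiplicative $\chi$ with $\chi(2)=2$ is Jensen convex, and so is $\chi^\tau$ for $\tau\ge1$. □

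We close with two remarks on the shape of Theorem 1.

Remark 1. *The drift $\delta$ does occur.* Take a nonzero derivation $d$ of $\mathbb R$ and a set $Z$ with $0<P(Z)<1$. Put
$$\nu=P,\qquad Q(x)=d(x)^2,\qquad\delta_A=\kappa\big(P(A\cap Z)-P(A)P(Z)\big)d .$$
The minimum of $R_1(\theta,1-\theta)/(\theta(1-\theta))$ is $4\log2$, so (3) holds exactly when $|\kappa|\le4\sqrt{\log2}$. For such $\kappa\ne0$ we obtain a monotone entropy whose discontinuous part depends on the position of the atoms as well as on their probabilities.

Remark 2. *No probability vector $u$ has the property that every probability vector is a coarsening of some power of $u$.* Indeed, there is a nonzero derivation $d$ of $\mathbb R$ which vanishes at the entries of $u$. For $Q(x)=d(x)^2$, the entropy $J_Q$ vanishes on all powers of $u$, but it is not identically zero.

**References.**

[1] Artin, E. (1967). *Algebraic Numbers and Algebraic Functions.* Gordon and Breach, New York.

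[2] Daróczy, Z. and Kátai, I. (1970). Additive zahlentheoretische Funktionen und das Mass der Information. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **13** 83–88.

[3] Daróczy, Z. and Maksa, Gy. (1979). Nonnegative information functions. In *Analytic Function Methods in Probability Theory. Colloq. Math. Soc. János Bolyai* **21** 67–78.

[4] Fritz, T. (2021). Abstract Vergleichsstellensätze for preordered semifields and semirings II. arXiv:2112.05949.

[5] Gour, G. and Tomamichel, M. (2021). Entropy and relative entropy from information-theoretic principles. *IEEE Trans. Inform. Theory* **67** 6313–6327.

[6] Haapasalo, E. (2025). Barycentric decompositions for extensive monotone divergences. arXiv:2509.18725.

[7] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Nat. Acad. Sci. U.S.A.* **27** 222–224.

[8] Jessen, B., Karpf, J. and Thorup, A. (1968). Some functional equations in groups and rings. *Math. Scand.* **22** 257–265.

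[9] Kala, V. and Korbelář, M. (2010). Congruence-simple subsemirings of $\mathbb Q$. *Semigroup Forum* **81** 286–296.

[10] Lawrence, J., Mess, G. and Zorzitto, F. (1979). Near derivations and information functions. *Proc. Amer. Math. Soc.* **76** 117–122.

[11] Maksa, Gy. and Páles, Zs. (2015). Convexity with respect to families of means. *Aequationes Math.* **89** 161–167.

[12] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89** 475–506.

[13] Paszkiewicz, A. and Sobieszek, T. (2012). Additive entropies of partitions. arXiv:1202.4591.

[14] Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer, Berlin.

[15] Rényi, A. (1961). On measures of entropy and information. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 547–561.

[16] Rubboli, R., Haapasalo, E. and Tomamichel, M. (2026). A complete characterisation of conditional entropies. arXiv:2601.23213.

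[17] Sobieszek, T. (2012). Noncontinous additive entropies of partitions. arXiv:1202.4590.
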